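# The Minimax Regret of Fading-Memory Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fading-memory predictor forecasts the next bit of a sequence by a weighted average of past bits, in which older bits never weigh more than recent ones. We ask what it costs, under the logarithmic loss, to compete with all such predictors when nothing is known about the shape of the decay. If the weights sum to at most $\rho<1$, we prove that the minimax regret over $n$ rounds is asymptotic to $2\sqrt{\rho\,\zeta(3/2)}\,(n/2\pi)^{1/4}$, where $\zeta$ is Riemann's function. The proof reduces Shtarkov's sum to a continuous analogue of the partition function. Finally, we show that the linearly fading predictors of Cesa-Bianchi and Lugosi have minimax regret $\frac12\ln\ln n+O(1)$, which is exponentially smaller than the known bound.

**Keywords:** Universal prediction, universal coding, fading memory, minimax regret, Wills functional.

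## 1. Introduction

A forecaster reads a binary sequence $y_1,\dots,y_n$ one symbol at a time. Before each symbol it announces probabilities for the two possible values, and it then pays minus the logarithm of the probability given to the value that occurs. No assumption is made on the sequence. The aim is to pay little more than the best member of a reference class of forecasters, called experts.

When the sequence is suspected of drifting, it is common to average its past with more weight on recent symbols. Sliding windows, exponential smoothing and power-law discounting are all of this kind. Cesa-Bianchi and Lugosi [4] illustrated their general regret bound on a one-parameter family of such *fading-memory* experts, whose weights decay linearly. But there is seldom a reason to prefer one shape of decay to another. What is the price of competing with all shapes at once?

The available theory does not answer this question. Rissanen's expansion [17] requires a fixed number of parameters. The entropy bound of [4] applies to large classes, as do its sequential refinements by Rakhlin and Sridharan [16], Bilodeau, Foster and Roy [3], and Jia, Polyanskiy and Rakhlin [11]. For such classes, however, these bounds lose constant or logarithmic factors at least. Leading constants are known for some special nonparametric classes, such as renewal processes (Flajolet and Szpankowski [7]).

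Two works are closer to ours. Mourtada [13] expresses the regret of Gaussian location experts through intrinsic volumes, but his experts ignore the past. Aggarwal [1] studies the expected regret of logistic predictors with infinite memory, driven by independent external inputs, under summable coordinatewise bounds on the weights. For polynomially decaying bounds he obtains the order of growth. In our problem the sequence is arbitrary, it feeds back into the predictions, and the constraint is on the shape of the weights.

**Definitions.** Let $y^n\in\{-1,1\}^n$, and put $y_s=0$ for $s\le0$. A prediction strategy is identified with a probability distribution on $\{-1,1\}^n$. The *minimax regret* of a class $\mathcal F$ of strategies is

$$R_n(\mathcal F)=\inf_p\max_{y^n}\ln\frac{\sup_{f\in\mathcal F}f(y^n)}{p(y^n)}.$$

A weight vector $w\in\mathbb R^n$ with $\|w\|_1<1$ defines the expert

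$$f_w(y_t\mid y^{t-1})=\frac{1+y_t\mu_t(w)}2,\qquad \mu_t(w)=\sum_{j=1}^nw_jy_{t-j}.$$

These are binary versions of Raftery's mixture transition models [15]. We identify $f_w$ with $w$. For $0<\rho<1$, the class of *all fading-memory experts* is

$$\mathcal F_\rho=\{w:\ w_1\ge w_2\ge\dots\ge w_n\ge0,\ \|w\|_1\le\rho\}.$$

Equivalently, $\mu_t(w)/\rho$ is a fixed convex combination of zero and the moving averages of all lengths. The factor $\rho$ keeps the predictions away from zero and one, as truncation does in [4].

Our main result, Theorem 4, determines $R_n(\mathcal F_\rho)$ up to a factor $1+o(1)$ for every $\rho<1$. Section 2 collects facts about Shtarkov's sum and its Gaussian counterpart. Section 3 states and proves the theorem. Section 4 finds the regret of the linear family of [4] up to an additive constant. Two probabilistic tools are proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms. The positive constants $c,C$ may change from line to line and depend only on fixed parameters such as $\rho$.

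## 2. Shtarkov's theorem, Gaussian experts

PROPOSITION 1. *(Shtarkov [18]) For every class $\mathcal F$,*

$$R_n(\mathcal F)=\ln\sum_{y^n}\sup_{f\in\mathcal F}f(y^n).$$

In particular, the regret of a union of $N$ classes exceeds the largest of their regrets by at most $\ln N$.

Let $\varphi_\Sigma$ be the centered normal density on $\mathbb R^m$ with covariance $\Sigma^{-1}$. For a nonempty compact set $K\subset\mathbb R^m$, the Gaussian counterpart of Shtarkov's sum is

$$W_\Sigma(K)=\int\max_{\theta\in K}\varphi_\Sigma(x-\theta)\,dx=\mathbf E\max_{\theta\in K}e^{\langle\theta,G\rangle-\theta^\top\Sigma\theta/2},\qquad G\sim N(0,\Sigma).$$

Up to scaling, $W=W_{\rm Id}$ is the Wills functional of convex geometry (see [13]). The functional $W_\Sigma$ is at least one, translation invariant, increasing in $K$, and subadditive over unions. It is multiplicative over Cartesian products when $\Sigma$ is block diagonal, and $W_{\lambda\Sigma}(K)=W_\Sigma(\sqrt\lambda K)$. Its dependence on $\Sigma$ is controlled as follows.

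LEMMA 2. *If $\nu_1,\dots,\nu_m$ are the eigenvalues of $\Lambda^{-1}\Sigma$, then*

$$\ln W_\Sigma(K)-\ln W_\Lambda(K)\le\frac12\sum_i\ln\max(1,\nu_i)\le\frac12\|\Lambda^{-1}\|\,\|\Sigma-\Lambda\|_{\rm tr}.$$

**Proof.** In a basis where $\Lambda$ is the identity and $\Sigma={\rm diag}(\nu_i)$, let $\Sigma'={\rm diag}(\max(1,\nu_i))$. Since $\varphi_\Sigma$ is a mixture of translates of $\varphi_{\Sigma'}$, we have $W_\Sigma\le W_{\Sigma'}$. Moreover, $\varphi_{\Sigma'}\le\prod_i\max(1,\nu_i)^{1/2}\varphi_\Lambda$ pointwise. This gives the first inequality. The second follows from $\sum_i|\nu_i-1|=\|\Lambda^{-1/2}(\Sigma-\Lambda)\Lambda^{-1/2}\|_{\rm tr}$. □

We need the exact value of $W$ on the order simplex

$$T_p(\Delta)=\{\theta\in\mathbb R^p:\Delta\ge\theta_1\ge\dots\ge\theta_p\ge0\}.$$

Write $\omega_p(\Delta)=W(T_p(\Delta))$, with $\omega_0=1$.

PROPOSITION 3. *(Hadwiger [10]; Gao and Vitale [9], see also [12, Theorem 1.12]) For compact convex $K$, $W(K)=\sum_j(2\pi)^{-j/2}V_j(K)$, where the $V_j$ are the intrinsic volumes. Furthermore,*

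$$V_j(T_p(\Delta))=\frac{\Delta^j}{j!}\sum_{\substack{d_1,\dots,d_j\ge1\\ d_1+\dots+d_j\le p}}(d_1\cdots d_j)^{-1/2}.$$

Summing over $j$ and $p$ gives, for $x>0$,

$$\sum_{p\ge0}\omega_p(\Delta)e^{-px}=\frac{e^{\Delta g(x)}}{1-e^{-x}},\qquad g(x)=\sum_{d\ge1}\frac{e^{-dx}}{\sqrt{2\pi d}}.\tag{1}$$

From now on let $\zeta=\zeta(3/2)=2.6123\ldots$, $\kappa=\zeta/\sqrt{2\pi}$, and $\Psi(x)=\sum_{d\ge1}d^{-3/2}e^{-dx}$. Then $\Psi(0)=\zeta$ and $-\Psi'(x)=\sqrt{2\pi}\,g(x)\le\sqrt{\pi/x}$, so that

$$\Psi(x)-\Psi(x+\eta)\le2\sqrt{\pi\eta}\qquad(x,\eta\ge0).\tag{2}$$

## 3. Main result

THEOREM 4. *For every fixed $0<\rho<1$, as $n\to\infty$,*

$$R_n(\mathcal F_\rho)=(2+o(1))\sqrt{\rho\,\zeta(3/2)}\,\Big(\frac n{2\pi}\Big)^{1/4}.$$

Numerically, the leading term is about $2.04\sqrt\rho\,n^{1/4}$.

**Remark.** Theorem 3 of [4] bounds the regret by $\inf_\varepsilon\big(\ln N(\varepsilon)+24\int_0^\varepsilon\sqrt{\ln N}\big)$, where $N$ is the covering number in a uniform metric. On $\mathcal F_\rho$ this expression is at least $cn^{1/3}$. Indeed, for weights supported on the first $n/2$ lags, that metric is at least $c\sqrt n\,\|w-w'\|_1$. Take $q=\lceil n^{1/3}\rceil$ and $w_j=\rho(q-j+b_j)/q^2$ for $j\le q$, where $b$ ranges over a binary code of size $e^{cq}$ and minimum distance $q/4$. These experts show that $\ln N(cn^{1/6})\ge cn^{1/3}$. The correct exponent $1/4$ might be guessed from entropy estimates for convex hulls [2], but such estimates do not give the constant.

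**Remark.** One may also apply Rissanen's formula formally to the experts with $m$ lags, taking the Fisher information to be the identity. Their weights fill a volume $\rho^m/(m!)^2$, and maximizing over $m$ gives $2\sqrt\rho\,(n/2\pi)^{1/4}$. This falls short by the factor $\sqrt{\zeta(3/2)}\approx1.62$, because the volume ignores the boundary of the class. The term $d^{-3/2}$ of the zeta series accounts for runs of $d$ equal weights.

**Remark.** The horizon need not be known. Extend the minimax strategy for each horizon $N$ by fair coin tosses, and mix these strategies with weights $1/(N(N+1))$. This adds at most $2\ln(n+1)$ to the regret at time $n$. We do not give an efficient algorithm, and our upper bound does not cover $\rho=1$.

The proof uses two tools, both established in the Appendix. The first is a standard consequence of coupling (compare [5]).

LEMMA 5. *Fix $\bar\rho<1$. Let $\|w\|_1\le\bar\rho$, and let $y^n$ have distribution $f_w$.*

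*(a) The eigenvalues of $(\mathbf Ey_sy_t)_{1\le s,t\le n}$ lie in $[c,C]$. In particular, $\mathbf E\mu_t(u)^2\le C|u|^2$ for all $u\in\mathbb R^n$.*

*(b) If $|F(y)-F(y')|\le b\|y-y'\|_1$ on $\{-1,1\}^n$, then $\mathbf Ee^{\lambda(F-\mathbf EF)}\le e^{Cnb^2\lambda^2}$ for all real $\lambda$. Consequently, $\mathbf P\{|F-\mathbf EF|>x\}\le2e^{-cx^2/(nb^2)}$.*

The second tool replaces Shtarkov's sum by a Wills functional. Given a set $I\subset\{1,\dots,\lfloor n/2\rfloor\}$ of $m$ lags, let $x_t=(y_{t-j})_{j\in I}$ and define the information matrix

$$\Sigma_w=\frac1n\sum_{t=1}^n\mathbf E_{f_w}\frac{x_tx_t^\top}{1-\mu_t(w)^2}.$$

PROPOSITION 6. *Fix $\bar\rho<1$ and $\gamma>0$. Let $\mathcal V$ be a nonempty compact convex set of weight vectors that satisfy $\|w\|_1\le\bar\rho$ and agree outside $I$, and put $K=\{\sqrt n\,w_I:w\in\mathcal V\}$. If $\Sigma\succeq\gamma\,{\rm Id}$ and $n\ge Cm^3$, then*

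$$|R_n(\mathcal V)-\ln W_\Sigma(K)|\le C\Big(1+m\,(m^3/n)^{1/7}+\sup_{w\in\mathcal V}\|\Sigma_w-\Sigma\|_{\rm tr}\Big).$$

For the rest of this section, $n$ is large and

$$\bar\rho=\frac{1+\rho}2,\quad \ell=\lceil n^{0.1}\rceil,\quad k=\ell^2,\quad m=\lceil n^{0.26}\rceil,\quad I=\{k+1,\dots,k+m\}.$$

Then $m(m^3/n)^{1/7}=O(n^{0.23})$.

We first show that the weights outside $I$ are cheap to learn. Consider the polytope

$$\mathcal P=\Big\{w:\ 0\le w_j\le\frac2j\ \text{for all }j,\quad \|w\|_1\le\bar\rho,\quad\sum_{j\le k+m}w_j\le\rho,\quad w_{k+1}\ge\dots\ge w_{k+m}\Big\}.$$

A *cell* is a nonempty set obtained from $\mathcal P$ by fixing all coordinates outside $I$. The next proof uses unbiased rounding in the manner of Maurey (see [14]).

LEMMA 7. *$R_n(\mathcal F_\rho)\le\sup_{\mathcal V}R_n(\mathcal V)+o(n^{1/4})$, where the supremum is over all cells.*

**Proof.** Rounding all weights down to multiples of $n^{-2}$ preserves $\mathcal F_\rho$ and changes each log-likelihood by $O(1)$. So we consider only such weights.

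Fix an integer $M\ge0$ and $0<\eta\le\bar\rho-\rho$. Round each nonzero $w_j$ with $j>M$ at random to one of its two neighbors in the grid $\{n^{-2}(1+\eta)^i:i\ge0\}$, preserving its expectation. Use the same uniform random variable for all $j$, so that the rounded weights remain nonincreasing. There are then at most $\exp(C\eta^{-1}\ln^2n)$ possibilities for the rounded part.

Call the resulting vector $\tilde w=w+u$. We have $\mathbf Eu=0$, $|u_j|\le\eta w_j$ and $\|\tilde w\|_1\le\bar\rho$. By Taylor's formula, for each fixed $y^n$,

$$\mathbf E\ln f_{\tilde w}(y^n)\ge\ln f_w(y^n)-C\,\mathbf E\sum_t\mu_t(u)^2.\tag{3}$$

Call $y^n$ *regular* if

$$\sum_t\mu_t(v)^2\le C_0n|v|^2+n^{0.7}\|v\|_1^2\qquad\text{for all }v\in\mathbb R^n,$$

where $C_0$ is the upper constant of Lemma 5(a). Apply Lemma 5(b) to each sum $\sum_ty_{t-i}y_{t-j}$. It shows that every $f_w$ with $\|w\|_1\le\bar\rho$ gives the irregular sequences probability at most $2n^2e^{-cn^{0.4}}$.

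First take $M=0$ and $\eta=n^{-1/3}$. The loss in (3) is at most $Cn^{1/3}$ on every sequence. Hence the irregular sequences contribute at most $\exp(Cn^{1/3}\ln^2n-cn^{0.4})=o(1)$ to Shtarkov's sum.

Next take $M=k+m$ and $\eta=n^{-0.247}$. Since $w_j\le1/j$, we have $|u|^2\le\eta^2/m$ and $\|u\|_1\le\eta$. On a regular sequence the loss in (3) is therefore $O(n^{0.246})$. Moreover, $\tilde w$ belongs to one of at most

$$(n^2+1)^k\exp(Cn^{0.247}\ln^2n)=e^{o(n^{1/4})}$$

cells. Proposition 1 completes the proof. □

The first few weights are also cheap to learn, but they cannot be ignored. They make the sequence correlated, and this can increase the information about the other weights. We now measure that effect.

Let $a$ be a nonnegative weight vector supported on $\{1,\dots,\ell\}$, with $\alpha=\|a\|_1\le\rho$. Let $(y'_t)_{t\in\mathbb Z}$ be the stationary $\pm1$-valued Markov chain of order $\ell$ with conditional means $\mu'_t=\sum_ja_jy'_{t-j}$. Put

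$$\Gamma=(\mathbf Ey'_iy'_j)_{i,j\in I},\qquad H=\mathbf E\frac1{1-\mu_0'^2},\qquad\bar\Sigma_a=H\Gamma,\qquad J=(1-\alpha)^2\bar\Sigma_a.$$

LEMMA 8. *(a) If $\|w\|_1\le\bar\rho$ and $|w-a|^2\le2/\ell$, then $\|\Sigma_w-\bar\Sigma_a\|_{\rm tr}\le Cn^{0.235}$.*

*(b) We have $c\,{\rm Id}\preceq J\preceq h\,{\rm Id}$, and the diagonal entries of $J$ are at most $\tau$, where*

$$h=\frac{(2-\alpha^2)^2}{4(1-\alpha^2)},\qquad\tau=\frac{1-\alpha}{1+\alpha}.$$

*If $I$ is split into two intervals, each off-diagonal block of $J$ has rank at most $\ell$.*

**Proof.** (a) From time $1$ on, generate $y\sim f_w$ and $y'$ with the same independent uniform variables $U_t$. A symbol equals $1$ when $U_t$ is below its conditional probability of being $1$. For $t\ge1$, the quantities $d_t=\mathbf E|y_t-y'_t|$ satisfy

$$d_t=\mathbf E|\mu_t(w)-\mu'_t|\le\mathbf E|\mu_t(w-a)|+\sum_{j\le\ell}a_jd_{t-j}.$$

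The first term is at most $C\ell^{-1/2}$ by Lemma 5(a). Induction gives $d_t\le C\ell^{-1/2}+\rho^{t/\ell}$, which is $O(\ell^{-1/2})$ for $t\ge k$.

Fix $t>2k+m$. Let $y''$ be a copy of the stationary chain whose values before time $t-k$ are independent of everything else, and which uses the variables $U_s$ from then on. Its conditional mean $\mu''_t$ is independent of $x'_t=(y'_{t-j})_{j\in I}$. The same induction gives $\mathbf E|\mu'_t-\mu''_t|\le2\rho^\ell$. Put

$$v=\frac{x_t}{\sqrt{1-\mu_t(w)^2}},\qquad v'=\frac{x'_t}{\sqrt{1-\mu_t''^2}}.$$

Then $\mathbf Ev'v'^\top=\bar\Sigma_a$. The coordinates of $v$ and $v'$ are bounded, so $\mathbf E|v-v'|^2\le Cm\ell^{-1/2}$. Hence

$$\|\mathbf Evv^\top-\bar\Sigma_a\|_{\rm tr}\le\mathbf E\big[|v-v'|\,(|v|+|v'|)\big]\le Cm\ell^{-1/4}\le Cn^{0.235}.$$

Now average over $t$. The times $t\le2k+m$ contribute only $O(m^2/n)$.

(b) The innovations $y'_t-\mu'_t$ are uncorrelated and have variance $\sigma^2=\mathbf E(1-\mu_0'^2)$. The spectral density of $y'$ is thus $\sigma^2/|1-\sum_ja_je^{ij\omega}|^2$, and the eigenvalues of $\Gamma$ lie between $\sigma^2/(1+\alpha)^2$ and $\sigma^2/(1-\alpha)^2$. It follows that $c\,{\rm Id}\preceq J\preceq H\sigma^2\,{\rm Id}$.

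Every $x\in[1-\alpha^2,1]$ satisfies $x+(1-\alpha^2)/x\le2-\alpha^2$. Thus $\sigma^2+(1-\alpha^2)H\le2-\alpha^2$, and the arithmetic-geometric mean inequality gives $H\sigma^2\le h$. (This is Kantorovich's inequality.) The diagonal entries of $J$ equal $(1-\alpha)^2H\le\tau$.

Finally, for $s>t$, the conditional mean of $y'_s$ given the past up to time $t$ is a linear combination of $y'_{t-\ell+1},\dots,y'_t$. This gives the rank bound. □

Let $L=\rho\sqrt n$ and

$$K_L=\Big\{\theta\in\mathbb R^m:\ \theta_1\ge\dots\ge\theta_m\ge0,\ \sum_j\theta_j\le L\Big\}.$$

The points of $K_L$ are partitions with real parts. Since $h>1$ when $\alpha>0$, the bound $J\preceq h\,{\rm Id}$ alone would give the wrong constant for $W_J(K_L)$. The next lemma shows that the small diagonal of $J$ always compensates.

LEMMA 9. *Uniformly in $a$, $\ \ln W_J(K_L)\le2\sqrt{\kappa L}+O(n^{0.2})$.*

**Proof.** Put $s=\sqrt{\kappa/L}$, $\eta=n^{-0.1}$ and $\Delta=\eta/s$. Let $\lambda>0$ and $x_*\ge\psi\ge\tau/(2e\lambda)$ be parameters, to be chosen below.

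Classify the points of $K_L$ by the numbers $p_i$ of their coordinates in $[i\Delta,(i+1)\Delta)$, for $i\ge0$. Each class is contained in a translate of a product of the simplices $T_{p_i}(\Delta)$. For a nonempty class,

$$\sum_i(i+1)\eta\,p_i\le sL+\eta m.\tag{4}$$

Call $i$ *high* if $i\eta\ge x_*$, and *low* otherwise. Within a class, the coordinates with high $i$ form an initial segment. Delete the two off-diagonal blocks of $J$ determined by this segment. By Lemmas 2 and 8(b), this changes $\ln W_J$ by $O(\ell)$.

We compare the low block with $h\,{\rm Id}$, at no cost, and the high block with $\lambda\,{\rm Id}$. Since $\ln\max(1,x)\le x/e$, Lemma 2 bounds the cost of the second comparison by the trace of the block divided by $2e\lambda$. This is at most $\psi$ per coordinate.

Set $(\lambda_i,\psi_i)=(\lambda,\psi)$ for high $i$ and $(\lambda_i,\psi_i)=(h,0)$ for low $i$. A class then contributes at most

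$$e^{O(\ell)}\prod_ie^{\psi_ip_i}\,\omega_{p_i}\big(\sqrt{\lambda_i}\,\Delta\big)$$

to $W_J(K_L)$. Multiply this by $\exp\big(sL+\eta m-\sum_i(i+1)\eta p_i\big)$, which is at least one by (4), and sum over all $(p_i)$. With $t_i=(i+1)\eta-\psi_i$, formula (1) gives

$$\ln W_J(K_L)\le O(\ell)+sL+\eta m+\sum_i\Big(\sqrt{\lambda_i}\,\Delta\,g(t_i)-\ln(1-e^{-t_i})\Big).$$

The $t_i$ lie in two arithmetic progressions of step $\eta$ whose terms are at least $\eta$. So the logarithms sum to $O(1/\eta)$. Since $g$ is decreasing,

$$\Delta\,g(t_i)\le\frac{\Psi(t_i-\eta)-\Psi(t_i)}{s\sqrt{2\pi}}.$$

These bounds telescope. By (2), rounding $x_*$ to a multiple of $\eta$ costs $O(\sqrt\eta/s)$. We obtain

$$\ln W_J(K_L)\le sL+\frac Z{s\sqrt{2\pi}}+O(n^{0.2}),\qquad Z=\sqrt h\,\big(\zeta-\Psi(x_*)\big)+\sqrt\lambda\,\Psi(x_*-\psi).$$

The error is uniform in $a$ and in the three parameters. It remains to choose them so that $Z\le\zeta$. If $\alpha=0$, then $h=1$ and we take $x_*=\infty$.

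Suppose that $\alpha\ge0.73$. Then $\sqrt{h\tau}=(2-\alpha^2)/(2+2\alpha)<0.425$. Take $\lambda=1/4$ and $x_*=\psi=2\tau/e$. By (2),

$$Z\le\sqrt{8\pi h\tau/e}+\zeta/2<1.3+\zeta/2<\zeta.$$

Suppose finally that $0<\alpha<0.73$. Take $\lambda=h/e$, $\psi=\tau/2$ and $x_*=\psi-\ln\alpha$, which is allowed because $h\ge1$. Using $e^x-1\ge x$,

$$\zeta-\frac Z{\sqrt h}=\sum_{d\ge1}\frac{\alpha^d}{d^{3/2}}\big(e^{-d\tau/2}-e^{-1/2}\big)\ge\frac1{2\sqrt e}\sum_{d\ge1}\frac{\alpha^d}{d^{3/2}}(1-d\tau).$$

Keep three terms of $\sum_d\alpha^dd^{-3/2}$, and note that $(1-\alpha)\sum_d\alpha^dd^{-1/2}\le\alpha-(1-2^{-1/2})\alpha^2$. This yields

$$\zeta-\frac Z{\sqrt h}\ge\frac{\alpha^2}{2\sqrt e}\Big(\frac{2-2^{-1/2}}{1+\alpha}+2^{-3/2}+3^{-3/2}\alpha\Big)\ge0.37\,\alpha^2.$$

On the other hand,

$$\zeta-\frac\zeta{\sqrt h}=\alpha^2\cdot\frac{\zeta\alpha^2}{(2-\alpha^2)\big(1+\sqrt{1-\alpha^2}\big)^2}\le0.34\,\alpha^2.$$

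In both displays the factor multiplying $\alpha^2$ is monotone in $\alpha$, so it suffices to evaluate it at $0.73$. The values there are $0.376\ldots$ and $0.334\ldots$. Thus $Z\le\zeta$. □

**Proof. (Theorem 4)** The claim is that $R_n(\mathcal F_\rho)=(2+o(1))\sqrt{\kappa L}$.

For the upper bound, take a cell $\mathcal V$ and let $a$ consist of its first $\ell$ weights. Every $w\in\mathcal V$ satisfies $|w-a|^2\le2/\ell$. Its weights in $I$ sum to at most $\rho-\alpha\le\rho(1-\alpha)$, so $\sqrt n\,w_I\in(1-\alpha)K_L$. Proposition 6 and Lemma 8 give, uniformly over cells,

$$R_n(\mathcal V)\le\ln W_{\bar\Sigma_a}\big((1-\alpha)K_L\big)+o(n^{1/4})=\ln W_J(K_L)+o(n^{1/4}).$$

Lemmas 7 and 9 now give the upper bound.

For the lower bound we use independent multiplicities, as in Fristedt's treatment of integer partitions [8]. Fix a small $\varepsilon>0$. Both $g(x)$ and $-xg'(x)$ have integral $\kappa$ over $(0,\infty)$, and both are dominated by the decreasing integrable function $g(x/2)$. We may therefore fix $\eta>0$ and an integer $q$ such that the Riemann sums

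$$\sum_{i=1}^q\eta\,g(i\eta)\qquad\text{and}\qquad-\sum_{i=1}^qi\eta^2g'(i\eta)$$

are both within $\varepsilon$ of $\kappa$. Constants may now depend on $\varepsilon,\eta,q$. Define $s$ by $(\kappa+3\varepsilon)/s^2=L$, and let $\Delta=\eta/s$.

Let $N_1,\dots,N_q$ be independent, with $\mathbf P\{N_i=p\}$ proportional to $\omega_p(\Delta)e^{-i\eta p}$. Differentiating the logarithm of (1) shows that $N_i$ has mean $-\Delta g'(i\eta)+O(1)$ and variance $O(\Delta)$. By Chebyshev's inequality, with probability at least $1/2$,

$$\Big|s^2\sum_ii\Delta N_i-\kappa\Big|\le2\varepsilon.\tag{5}$$

Only $O(s^{-q})$ tuples satisfy (5), so one of them, $(p_1,\dots,p_q)$, has probability at least $cs^q$. By (1), this tuple satisfies

$$\sum_i\ln\omega_{p_i}(\Delta)\ge\sum_ii\eta p_i+\Delta\sum_ig(i\eta)-O(\ln n)\ge\frac{2\kappa-3\varepsilon}s-O(\ln n).$$

Shift every coordinate of $T_{p_i}(\Delta)$ by $(i-1)\Delta$, and form the product of these sets in decreasing order of $i$. By (5), $\sum_ip_i=O(n^{1/4})<m$. So we can pad with zeros to obtain a convex set $K\subset\mathbb R^m$ of nonincreasing vectors, with $W(K)=\prod_i\omega_{p_i}(\Delta)$.

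Let $\mathcal V$ consist of the vectors with $w_1=\dots=w_k=q\Delta/\sqrt n$, $\sqrt n\,w_I\in K$, and all later weights zero. Since $kq\Delta=o(s^{-2})$, inequality (5) implies $\mathcal V\subset\mathcal F_\rho$. Also $|w|^2\le w_1=O(n^{-1/4})$ on $\mathcal V$. Thus Lemma 8(a) applies with $a=0$, for which $\bar\Sigma_a={\rm Id}$. By Proposition 6,

$$R_n(\mathcal F_\rho)\ge\ln W(K)-o(n^{1/4})\ge\frac{2\kappa-3\varepsilon}{\sqrt{\kappa+3\varepsilon}}\sqrt L-o(n^{1/4}).$$

Letting $\varepsilon\to0$ finishes the proof. □

**Remark.** The lower bound uses only experts with memory $O(n^{1/4})$ and weights $O(n^{-1/4})$. With large enough implied constants, these experts account for all but an arbitrarily small fraction of the regret.

## 4. Linearly decaying weights

We return to the example of Cesa-Bianchi and Lugosi [4, Section 4.1]. Their weights are stretched over the whole past, so their experts do not belong to $\mathcal F_\rho$. In this section $y_t\in\{0,1\}$ and $0<\delta<1/2$ is fixed. For $N\ge2$ let

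$$A_N=\frac1N\sum_{i=1}^Ny_i,\qquad D_N=\frac1{N(N-1)}\sum_{i=1}^N(2i-N-1)y_i,$$

and let $A_1=y_1$ and $D_1=0$. For $a\in[0,1]$, the expert $f^{(a)}$ gives the symbol $1$ probability $p_t$ at time $t$. Here $p_1=1/2$, and $p_{N+1}$ is the point of $[\delta,1-\delta]$ nearest to $A_N+aD_N$.

Let $\mathcal G$ be the class of these experts. The bound in [4] is $R_n(\mathcal G)\le\frac12\ln n+O(\ln\ln n)$, the rate one expects for a single parameter. The true rate is much smaller.

THEOREM 10. *$R_n(\mathcal G)=\frac12\ln\ln n+O(1)$.*

**Proof.** Let $y^n$ have distribution $f^{(a)}$. Put $z_t=y_t-p_t$ and $b_N=p_{N+1}-A_N$. For $N\ge2$,

$$A_{N+1}=A_N+\frac{b_N+z_{N+1}}{N+1},\qquad(N+1)D_{N+1}=(N-1)D_N+b_N+z_{N+1}.\tag{6}$$

The distance from $A_N$ to $[\delta,1-\delta]$ is at most $e_N=|N^{-1}\sum_{i\le N}z_i|$. Hence $|b_N|\le|D_N|+e_N$, where $\mathbf Ee_N^2\le1/(4N)$. The numbers $u_N=N(\mathbf ED_N^2)^{1/2}$ therefore satisfy $u_2\le1$ and

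$$u_{N+1}^2\le\Big(u_N+\frac1{2\sqrt N}\Big)^2+\frac14.$$

Induction gives $u_N\le\frac32\sqrt N$, that is,

$$\mathbf ED_N^2\le\frac9{4N}.\tag{7}$$

The likelihood is continuous and piecewise smooth in $a$, and $|\partial_ap_{N+1}|\le|D_N|$. By (7), the Fisher information is at most $9\ln n/(4\delta(1-\delta))$. Sum the inequality $\sup_af^{(a)}\le f^{(0)}+\int_0^1|\partial_af^{(a)}|\,da$ over $y^n$ and apply the Cauchy–Schwarz inequality. This gives the upper bound

$$e^{R_n(\mathcal G)}\le1+\frac32\sqrt{\frac{\ln n}{\delta(1-\delta)}}.$$

For the lower bound, condition on the event that the first $N_0$ symbols are repetitions of $0110$, where $N_0$ is a multiple of four. This event has probability at least $\delta^{N_0}$, and it gives $A_{N_0}=1/2$ and $D_{N_0}=0$. The proof of (7) remains valid conditionally for $N\ge N_0$, with the sum in $e_N$ restricted to $i>N_0$.

By (6), the increments of $A_N$ and $D_N$ consist of the martingale difference $z_{N+1}/(N+1)$ and a drift of $L^2$ norm $O(N^{-3/2})$. Doob's inequality gives

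$$\mathbf E\sup_{N\ge N_0}\big(|A_N-\tfrac12|+|D_N|\big)\le CN_0^{-1/2}.$$

Choose $N_0$, depending only on $\delta$, so that with probability at least $0.9$ this supremum is at most $1/2-\delta$. On that event no truncation occurs, so $b_N=aD_N$ for all $N\ge N_0$. Since $|z_{N+1}|\ge\delta$, (6) then implies

$$(N+1)D_{N+1}^2-ND_N^2\ge\frac{\delta^2}{N+1}+2\,\frac{N-1+a}{N+1}D_Nz_{N+1}-3D_N^2.$$

Sum this over $N_0\le N<n$, and let $V=\sum D_N^2$ over the same range. By (7), the sum of the middle terms and the sum $\sum D_Nz_{N+1}$ both have second moment $O(\ln n)$, while $\mathbf E\,nD_n^2\le9/4$. For large $n$, with probability at least $1/2$, there is thus no truncation, $V\ge\frac14\delta^2\ln n$, and $|\sum D_Nz_{N+1}|\le C\sqrt{\ln n}$. In that case the statistic

$$\hat a=\frac1V\sum D_N(y_{N+1}-A_N)$$

satisfies $|\hat a-a|\le C_1/\sqrt{\ln n}$, where $C_1$ depends only on $\delta$.

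Take $c\sqrt{\ln n}$ values of $a$ spaced $3C_1/\sqrt{\ln n}$ apart. The events $\{|\hat a-a|\le C_1/\sqrt{\ln n}\}$ are disjoint, and each has unconditional probability at least $\delta^{N_0}/2$ under its own expert. Shtarkov's sum is therefore at least $c\sqrt{\ln n}$. □

## Appendix

**Proof. (Lemma 5)** (a) The vector with coordinates $y_t-\mu_t(w)$ equals $({\rm Id}-A)y^n$, where $A$ is a Toeplitz matrix with $\|A\|\le\bar\rho$. Its coordinates are uncorrelated, with variances in $[1-\bar\rho^2,1]$. The claim follows.

(b) Fix $y^{s-1}$, and continue the two sequences with $y_s=1$ and $y_s=-1$ using common uniform variables. Their expected absolute differences satisfy $d_s=2$ and $d_t\le\sum_j|w_j|d_{t-j}$ for $t>s$. Hence $\sum_td_t\le2/(1-\bar\rho)$. Each increment of the Doob martingale of $F$ thus has range at most $2b/(1-\bar\rho)$, and the Hoeffding–Azuma inequality applies. □

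Like the main proof in [4], the proof of Proposition 6 first treats classes of small diameter and then combines them. The first step couples the score with a normal vector through a martingale embedding, an idea developed in high dimensions by Eldan, Mikulincer and Zhai [6]. The second step uses the following lemma. For $v\in\mathbb R^m$, write $K_v=\{\theta\in K:|\theta-v|\le r\}$, and let $b_r$ be the volume of a ball of radius $r$. A maximum over the empty set is zero.

LEMMA 11. *Let $\phi$ be positive and continuous on a compact convex set $K\subset\mathbb R^m$. Then*

$$\max_K\phi\le\frac1{b_r}\int\max_{K_v}\phi\,dv.$$

*If $\ln\phi$ is $\gamma$-strongly concave, the right-hand side is at most $2e^{m^2/(\gamma r^2)}\max_K\phi$.*

**Proof.** Let $\hat\theta$ maximize $\phi$. Integrating over $|v-\hat\theta|\le r$ gives the first claim.

Under strong concavity, $\phi(\theta)\le\phi(\hat\theta)e^{-\gamma|\theta-\hat\theta|^2/2}$ on $K$. Let $X\ge0$ satisfy $\mathbf P\{X>x\}=e^{-\gamma x^2/2}$. Then $\max_{K_v}\phi\le\phi(\hat\theta)\,\mathbf P\{r+X\ge|v-\hat\theta|\}$. The integral of this probability over $v$, divided by $b_r$, equals

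$$\mathbf E(1+X/r)^m\le\mathbf Ee^{mX/r}\le e^{m^2/(\gamma r^2)}\,\mathbf Ee^{\gamma X^2/4}=2e^{m^2/(\gamma r^2)}.\qquad\square$$

**Proof. (Proposition 6)** Put $\beta=(n/m^3)^{1/7}$ and $r=\sqrt{m\beta}$, so that $mr/\sqrt n=\beta^{-3}$. By hypothesis, $\beta$ may be assumed larger than any fixed constant. Let

$$\mathcal E=1+m/\beta+\sup_{w\in\mathcal V}\|\Sigma_w-\Sigma\|_{\rm tr}.$$

By Lemma 5(a), the eigenvalues of every $\Sigma_w$ lie in $[c,C]$. We write $f_\theta$ for the expert corresponding to $\theta\in K$.

*The local likelihood ratio.* Fix a nonempty set $K_v$ and a vector $w\in\mathcal V$ with $\sqrt n\,w_I\in K_v$. The set $U=K_v-\sqrt n\,w_I$ lies in the ball of radius $2r$ about the origin. Let $y^n\sim f_w$, write $\mu_t=\mu_t(w)$, and define

$$\xi_t=\frac{y_tx_t}{\sqrt n\,(1+y_t\mu_t)},\qquad S=\sum_t\xi_t,\qquad Q=\sum_t\xi_t\xi_t^\top.$$

The $\xi_t$ are martingale differences, and $\mathbf EQ=\Sigma_w$. Shtarkov's sum for $K_v$ equals $\mathbf EM$, where

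$$M=\max_{u\in U}\prod_t\big(1+\langle u,\xi_t\rangle\big)\le e^{2r|S|}.$$

We first show that

$$\mathbf EM^2\le e^{Cr^2}.\tag{8}$$

For $|u|\le8r$, let $F=\sum_t\langle u,x_t\rangle^2/(n(1-\bar\rho)^2)$. Hoeffding's lemma gives $\mathbf Ee^{2\langle u,S\rangle-2F}\le1$, so $\mathbf Ee^{\langle u,S\rangle}\le(\mathbf Ee^{2F})^{1/2}$ by the Cauchy–Schwarz inequality. Now $\mathbf EF\le Cr^2$, and Lemma 5(b) applies with $b=Cmr^2/n$. Since $m^2r^2\le n$, we get $\mathbf Ee^{2F}\le e^{Cr^2}$. A $1/2$-net of the unit sphere, of size at most $5^m$, then yields $\mathbf Ee^{4r|S|}\le5^me^{Cr^2}$. This proves (8), because $m\le r^2$.

*The embedding.* Generate $y^n$ from a real Brownian motion $B$ as follows. Let $\sigma_0=0$. Let $\sigma_t$ be the first time after $\sigma_{t-1}$ at which $B-B_{\sigma_{t-1}}$ hits $1/(1+\mu_t)$ or $-1/(1-\mu_t)$, and set $y_t=1$ or $y_t=-1$ accordingly. This gives $y^n$ the law $f_w$.

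The duration $\sigma_t-\sigma_{t-1}$ has conditional mean $1/(1-\mu_t^2)$. It is dominated by the exit time from a fixed interval, and so has a uniformly bounded conditional exponential moment. Integrating $x_t/\sqrt n$ against $dB$ on each interval $(\sigma_{t-1},\sigma_t]$ produces a continuous martingale $(S_s)$. Its final value is $S$, and its final quadratic variation is

$$V=\frac1n\sum_t(\sigma_t-\sigma_{t-1})\,x_tx_t^\top.$$

Let $\varepsilon=C_1\beta^{-3}$, with $C_1$ to be chosen, and let $\mathcal A$ be the event that $\|Q-\Sigma_w\|\le\varepsilon$ and $\|V-\Sigma_w\|\le\varepsilon$. It holds whenever all entries of both differences are at most $\varepsilon/m=C_1r/\sqrt n$ in absolute value. Lemma 5(b), with $b=C/n$, applies to the entries of $Q$ and of $P=n^{-1}\sum_tx_tx_t^\top/(1-\mu_t^2)$. Bernstein's martingale inequality applies to the entries of $V-P$. Therefore

$$\mathbf P(\mathcal A^c)\le Cm^2e^{-cC_1^2r^2}.\tag{9}$$

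Put $\Sigma^+=\Sigma_w+2\varepsilon\,{\rm Id}$. Let $T$ be the first time at which $\Sigma^+-\langle S\rangle_s$ is singular, or $\sigma_n$ if that is earlier. With $G'$ an independent standard normal vector, set

$$G=S_T+(\Sigma^+-\langle S\rangle_T)^{1/2}G'.$$

For each $u$, the martingale $\exp(i\langle u,S_s\rangle+u^\top\langle S\rangle_su/2)$ is bounded up to time $T$. Optional stopping shows that $G\sim N(0,\Sigma^+)$. On $\mathcal A$ we have $T=\sigma_n$ and $|G-S|\le\sqrt{3\varepsilon}\,|G'|$.

*The local comparison.* Let

$$M'=\max_{u\in U}\exp\big(\langle u,G\rangle-u^\top\Sigma^+u/2\big),$$

so that $\mathbf EM'=W_{\Sigma^+}(K_v)\ge1$. When $\varepsilon\le1$, we have $\mathbf EM'^2\le\mathbf Ee^{4r|G|}\le e^{Cr^2}$, with $C$ independent of $C_1$. By (8), (9) and the Cauchy–Schwarz inequality, we can fix $C_1$ so that $\mathcal A^c$ contributes at most $1/2$ to each of $\mathbf EM$ and $\mathbf EM'$. We then take $\beta$ large enough to make $\varepsilon$ small.

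For $u\in U$ we have $|\langle u,\xi_t\rangle|\le C\beta^{-3}$. Taylor's formula therefore gives, on $\mathcal A$,

$$\sum_t\ln(1+\langle u,\xi_t\rangle)=\langle u,S\rangle-\tfrac12u^\top\Sigma^+u+O(r^2\beta^{-3}).$$

Consequently, on $\mathcal A$,

$$|\ln M-\ln M'|\le Cm\beta^{-2}+C\beta^{-1}\sqrt m\,|G'|.$$

The vector $G'$ is independent of $M$ and $\mathcal A$, and $|\ln\mathbf Ee^{x|G'|}|\le|x|\sqrt m+x^2/2$ for every real $x$. Hence $\mathbf E[M\mathbf 1_{\mathcal A}]$ and $\mathbf E[M'\mathbf 1_{\mathcal A}]$ agree within a factor $e^{Cm/\beta}$. By Lemma 2, replacing $\Sigma^+$ by $\Sigma$ costs a factor of at most $e^{C\mathcal E}$.

On $\mathcal A$ we have $Q\succeq c\,{\rm Id}$. So the sequence belongs to the set

$$\mathcal B=\Big\{y^n:\ \frac1n\sum_tx_tx_t^\top\succeq c_0\,{\rm Id}\Big\},$$

where $c_0>0$ does not depend on $v$ or $w$. We have proved that

$$e^{-C\mathcal E}\,W_\Sigma(K_v)\le\sum_{y^n\in\mathcal B}\max_{\theta\in K_v}f_\theta(y^n)\le\sum_{y^n}\max_{\theta\in K_v}f_\theta(y^n)\le e^{C\mathcal E}\,W_\Sigma(K_v).\tag{10}$$

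*Combining the local classes.* Integrate (10) over $v$ and divide by $b_r$. The function $\theta\mapsto\ln\varphi_\Sigma(x-\theta)$ is $\gamma$-strongly concave, and $m^2/r^2=m/\beta$. By Lemma 11, the quantity $b_r^{-1}\int W_\Sigma(K_v)\,dv$ lies between $W_\Sigma(K)$ and $e^{C\mathcal E}W_\Sigma(K)$.

The first part of Lemma 11 shows that the third term of (10), so averaged, is at least $e^{R_n(\mathcal V)}$. For $y^n\in\mathcal B$, the function $\theta\mapsto\ln f_\theta(y^n)$ is $(c_0/4)$-strongly concave. The second part of Lemma 11 then shows that the second term, so averaged, is at most $e^{C\mathcal E}e^{R_n(\mathcal V)}$. Thus $|R_n(\mathcal V)-\ln W_\Sigma(K)|\le C\mathcal E$. □
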